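# Robust Paths: Exact Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Zhang (2025) proposed to trace the solutions of a robust optimization problem over all uncertainty radii by one run of the Bregman proximal point method on the nominal problem. Their error bound concerns an intermediate central path, depends on an expansiveness constant, and reaches the proximal iterates only face by face. We bound the error of the iterates directly, for every closed convex feasible region and every uncertainty set in their framework, and we determine the best constants. Generate the Bregman divergence by the $\beta$-th power of the excess risk, with $\beta\ge2$. At each radius determined by the step sizes, some iterate then achieves the fraction $\big(1+(\beta-2)^{\beta-2}/(\beta-1)^{\beta-1}\big)^{-1}$ of the optimal improvement in worst-case cost. Moreover, every iterate achieves the fraction $1-e^{-2}/(\beta-1)$ of the best nominal improvement available at its own risk. Both fractions are sharp and tend to one as $\beta$ grows. The first drops to zero when $\beta<2$, and also for the original potentials when the origin is infeasible. For the original squared-gauge potential we find the exact value of the second fraction.

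## 1. Introduction

We consider the family of robust problems

$$(\mathrm{RC})\qquad \min_{x\in\mathcal X}\Big\{f(x)+\max_{\xi\in r\mathcal V}\langle \xi,x\rangle\Big\},\qquad r\ge0 .$$

Here $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, $\mathcal V$ is the shape of the uncertainty set, and $f:\mathbb R^n\to\mathbb R$ is a convex nominal cost. As the radius $r$ decreases, the solutions move from a most robust point $x_{\mathrm R}$ towards the solutions of the nominal problem. They form the *robust path*.

Hao and Zhang (2025), cited below as [HZ], study linear $f$. They approximate the robust path $x'_{\mathrm R}(\omega)$ by the *proximal path* $\{x_k\}$ of the nominal problem started at $x_{\mathrm R}$. Their analysis passes through a *central path* $x_{\mathrm{CP}}(\omega)$, and their main estimate [HZ, Theorem 2] is

$$D\big(x_{\mathrm{CP}}(\omega),x'_{\mathrm R}(\omega)\big)\le\kappa^2D(x_{\mathrm R},x_{\mathrm A}).\tag{1}$$

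In (1), $D$ is the Bregman divergence of a potential built from $\mathcal V$, the point $x_{\mathrm A}$ minimizes that potential on $\mathrm{Aff}(\mathcal X)$, and $\kappa$ is an assumed expansiveness constant of Bregman projections.

Estimate (1) does not involve the iterates. These are compared with the central path on each face of $\mathcal X$, in terms of the unknown gap with which the two paths enter that face [HZ, Theorem 3]. They are shown to be exact robust solutions when $x_{\mathrm R}=x_{\mathrm A}$ and the path never leaves a face it has entered [HZ, Theorem 4]. Two questions remain. How good are the iterates without these hypotheses? Which potential makes them good?

**Contribution.** We answer both questions, measuring improvements from the starting point $x_{\mathrm R}$.

1. *Worst-case cost (Theorem 2, the main result).* We center the potential at the minimum risk and give it degree $\beta\ge2$. The left side of (1) then vanishes on every instance, and the proximal path solves (RC) within the factor
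$$c_\beta=\Big(1+\frac{(\beta-2)^{\beta-2}}{(\beta-1)^{\beta-1}}\Big)^{-1},\qquad 0^0=1 .$$
Thus $c_2=1/2$, $c_3=4/5$, $c_4=27/31$, and $1-c_\beta\sim1/(e\beta)$. The factor is sharp. Without centering, or with $\beta<2$, no positive factor exists.
2. *Efficient frontier and Bregman distance (Theorem 3).* For arbitrary step sizes, and with or without centering, we bound the distance of each iterate from the efficient frontier and from the robust path. No $\kappa$ appears. The frontier bound is sharp for all centered powers and for the squared gauge used in [HZ].
3. *Ellipsoids (Theorem 4).* For centered ellipsoids with $x_{\mathrm R}=x_{\mathrm A}$, every iterate of the original quadratic method attains more than $94\%$ of the frontier. We give the exact constant.

All guarantees hold for convex $f$. All matching examples have linear $f$.

### 1.1. Related Works

Exactness in [HZ] rests on the monotonicity property studied by González-Sanz et al. (2024). Meng et al. (2026) replace the path of a Wasserstein robust problem by a line segment. Their a priori bounds depend on Lipschitz constants or conditioning.

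Optimization paths have often been compared with regularization paths. Suggala et al. (2018) treat strongly convex losses. Sun et al. (2023) use powers of norms as mirror potentials and identify limiting directions. Wu et al. (2025) show that a gradient descent iterate $w$ lies within $\|w\|_2/\sqrt2$ of the ridge path. Paik et al. (2025) bound the penalized objective of gradient and mirror descent iterates by the optimal value for a penalty at least four times larger. Theorem 2 has the same radius on both sides and needs no smoothness or strong convexity constants.

The closest precedent for our frontier bounds is the recent preprint [SR]. It proves that Euclidean projected gradient descent attains a sharp constant fraction of the best decrease within the ball determined by its own displacement. Tibshirani (2015) discusses a similar comparison for stagewise methods. For linear costs, projected gradient and proximal steps coincide, so we claim neither this criterion nor the existence of a Euclidean constant as new. Theorem 3 covers general gauges, with constants tending to one. Theorem 4 gives the exact Euclidean constant for proximal steps.

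Our starting point is the three-point inequality of Chen and Teboulle (1993). Weighting the decrease of the objective by elapsed time is also classical (Brézis 1973, Güler 1991). Logarithmic spirals, used in Appendix D, appear as extremal descent curves in Manselli and Pucci (1991).

### 1.2. Structure of Paper

Section 2 fixes the setting. Section 3 reduces any proximal path to a planar curve. Section 4 derives the guarantees from that curve, and Section 5 lists open questions. The matching examples and the ellipsoidal case are proved in the appendices.

## 2. Preliminary

### 2.1. Notations

We keep the standing assumption of [HZ].

**Assumption 1.** The set $\mathcal V$ is compact, smooth and strictly convex, and contains $0$ in its interior.

Let $N(x)=\|x\|_{\mathcal V^\circ}=\max_{v\in\mathcal V}\langle v,x\rangle$, so that (RC) minimizes $f+rN$. The gauge $N$ is differentiable away from $0$ and has a strictly convex unit ball. It therefore has a unique minimizer $x_{\mathrm R}$ on $\mathcal X$. Put $\rho_0=N(x_{\mathrm R})$, and define the *excess risk*, the *nominal gain* and the *robust gain* by

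$$\sigma(x)=N(x)-\rho_0,\qquad b(x)=f(x_{\mathrm R})-f(x),\qquad \Gamma_r(x)=b(x)-r\sigma(x).$$

Thus $\Gamma_r(x)$ is the worst-case cost saved by using $x$ instead of $x_{\mathrm R}$. The optimal saving and the *efficient frontier* are

$$\Gamma_r^*=\sup_{x\in\mathcal X}\Gamma_r(x),\qquad H(s)=\max\{b(x):x\in\mathcal X,\ \sigma(x)\le s\}.$$

### 2.2. Profiles and Bregman Divergence

**Definition 1 (Profile).** A *profile* is a function $g\in C^1[0,\infty)\cap C^2(0,\infty)$ with $g(0)=0$, $g'(0)\ge0$, $g''>0$ and $g'(\infty)=\infty$. If $\rho_0=0$ we require $g'(0)=0$. A profile is *centered* if $g'(0)=0$. The *power profile* of degree $\beta>1$ is $g(s)=s^\beta/\beta$.

The potential $\varphi=g\circ\sigma$ is strictly convex and superlinear on $\mathcal X$. Its gradient is $g'(\sigma(x))\nabla N(x)$, read as $0$ at $x=0$. We write

$$D(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle,$$

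and $D_g$ for the scalar divergence of $g$.

A potential $\tilde g\circ N$ of [HZ] corresponds to $g(s)=\tilde g(\rho_0+s)-\tilde g(\rho_0)$. If $0\in\mathcal X$, the power profiles are of this form. If $0\notin\mathcal X$, the potentials of [HZ] are never centered.

For $x,y\in\mathcal X$,

$$D(x,y)\ge D_g(\sigma(x),\sigma(y)),\qquad D(x,x_{\mathrm R})\le\varphi(x).\tag{2}$$

The first inequality holds because $\sigma$ is convex and $g'\ge0$. The second holds because $x_{\mathrm R}$ minimizes $\varphi$ on $\mathcal X$ and $\varphi(x_{\mathrm R})=0$.

### 2.3. Definitions of Three Paths

For $\omega>0$ and step sizes $\eta_k>0$ (the $\lambda_k^{-1}$ of [HZ]), set $x_0=x_{\mathrm R}$ and

$$\begin{aligned}
x'_{\mathrm R}(\omega)&=\arg\min_{\mathcal X}\ f+\omega\varphi,\\
x_{\mathrm{CP}}(\omega)&=\arg\min_{\mathcal X}\ f+\omega D(\cdot,x_{\mathrm R}),\\
x_{k+1}&=\arg\min_{\mathcal X}\ \eta_kf+D(\cdot,x_k).
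\end{aligned}$$

Write $t_k=\sum_{j<k}\eta_j$, $\omega_k=1/t_k$, $s_k=\sigma(x_k)$ and $b_k=b(x_k)$.

Comparing optimality conditions, as in [HZ], shows that $x'_{\mathrm R}(\omega)$ solves (RC) at the radius

$$r(\omega)=\omega\,g'\big(\sigma(x'_{\mathrm R}(\omega))\big).$$

Conversely, a solution $z\ne x_{\mathrm R}$ at a radius $r>0$ equals $x'_{\mathrm R}(\omega)$ for $\omega=r/g'(\sigma(z))$. So the profile affects only the parametrization of the robust path.

A point $x_{k+1}\in\mathcal X$ is the next iterate if and only if, for all $z\in\mathcal X$,

$$\begin{aligned}\eta_k\big(b(z)-b_{k+1}\big)&\le\langle\nabla\varphi(x_{k+1})-\nabla\varphi(x_k),z-x_{k+1}\rangle\\&=D(z,x_k)-D(z,x_{k+1})-D(x_{k+1},x_k).\end{aligned}\tag{3}$$

## 3. Planar View of Proximal Paths

We join the points $(s_k,b_k)$ by segments and traverse the resulting polygon at a particular speed. This gives differential inequalities with no discretization error, however large the steps are. For $\beta\ge2$ put

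$$p=\frac\beta{\beta-1},\qquad\alpha=2-p=\frac{\beta-2}{\beta-1}.$$

**Theorem 1.** *Fix $K\ge1$ and $T=t_K$. There is a curve $(s(t),u(t))$, $0\le t\le T$, that lies on this polygon, equals $(s_k,b_k)$ at time $t_k$, and has the following properties. Write $B(t)=\int_0^tu$.*

- **(A)** *The function $s$ is continuous, and $u$ is nondecreasing with $u(0+)=0$. Apart from finitely many times, both are $C^1$ and $\dot u=g''(s)\dot s^2$, read as $0$ where $s$ is locally constant.*
- **(B)** *For all $z\in\mathcal X$ and $k\le K$, we have $t_kb(z)-\varphi(z)+D(z,x_k)\le B(t_k)$.*
- **(C)** *For all $t$, we have $S(t):=B(t)+g(s(t))-tu(t)\ge0$.*
- **(D)** *For a power profile with $\beta\ge2$, let $G(t)=g(s(t))$, $Y(t)=G(t)/t$ and $Z(t)=\int_0^tY(v)\,dv/v$. Then*
$$u\ge2Y+\alpha Z\qquad\text{and}\qquad B\le tZ.$$

*Remark.* Only (B) refers to the feasible region. Appendix A gives a converse: every increasing concave polygon is a limit of polygons of proximal paths.

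*Proof.* **(A)** Taking $z=x_k$ in (3) and using (2) gives

$$\eta_k(b_{k+1}-b_k)\ge\big(g'(s_{k+1})-g'(s_k)\big)(s_{k+1}-s_k)\ge0.\tag{4}$$

If $s_{k+1}\neq s_k$, let

$$m=\frac{b_{k+1}-b_k}{s_{k+1}-s_k},\qquad d=\frac{g'(s_{k+1})-g'(s_k)}m.$$

By (4), $m\neq0$ and $0<d\le\eta_k$. On $[t_k,t_k+d]$ the curve *moves* according to

$$g'(s(t))=g'(s_k)+m(t-t_k),\qquad u(t)=b_k+m(s(t)-s_k).$$

On $(t_k+d,t_{k+1}]$ it *rests* at $(s_{k+1},b_{k+1})$. If $s_{k+1}=s_k$ we take $d=0$, and $u$ may jump upward just after $t_k$. There is no jump at time $0$, since $s_1=0$ forces $x_1=x_0$. While the curve moves, $\dot u=m\dot s=g''(s)\dot s^2$.

**(B)** The substitution $v=s(t)$ gives

$$\int_{t_k}^{t_{k+1}}(b_{k+1}-u)\,dt=\int_{s_k}^{s_{k+1}}(s_{k+1}-v)g''(v)\,dv=D_g(s_{k+1},s_k)\le D(x_{k+1},x_k).$$

Adding (3), we obtain

$$\int_{t_k}^{t_{k+1}}(b(z)-u)\,dt\le D(z,x_k)-D(z,x_{k+1}).$$

Sum over the steps and use $D(z,x_0)\le\varphi(z)$.

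**(C)** Taking $z=x_k$ in (B) gives $S(t_k)\ge0$. On a resting interval, $S$ is constant and equals $S(t_{k+1})$. On a moving interval, $\dot S=(g'(s)-mt)\dot s$. The first factor is constant and the second has constant sign. Hence $S$ is monotone between two nonnegative values.

**(D)** Near $0$, $G$ is a multiple of $t^p$, so $Y(0+)=0$ and $Z$ is finite. Where $G>0$, part (A) gives

$$\dot u=\frac{\dot G^2}{pG}\ge\frac{2\dot G}t-\frac{pG}{t^2}=2\dot Y+\frac{\alpha Y}t .$$

On an interval where $G=0$, both ends of this inequality vanish. Integrating, and noting that $u$ jumps only upward, proves the first claim.

By (C), $(B/t)'=(tu-B)/t^2\le Y/t$. Since $B/t\to0$ as $t\to0$, the second claim follows. ∎

## 4. Recovering Robust Path with Sharp Guarantees

We first revisit (1), and then compare the proximal path directly with the robust path. We call an instance *elementary* if $f$ is linear, $\mathcal X$ is a polytope in $\mathbb R^4$, and $N=\|\cdot\|_q$ for some $1<q<\infty$. Elementary instances satisfy Assumption 1.

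### 4.1. Robust Path and Central Path

**Proposition 1.** *(i) For a centered profile, $x_{\mathrm{CP}}(\omega)=x'_{\mathrm R}(\omega)$ for all $\omega>0$.*

*(ii) Suppose $\varphi$ is defined on $\mathbb R^n$ and $\frac\mu2\|x-y\|^2\le D(x,y)\le\frac L2\|x-y\|^2$ for some norm and $\mu>0$. Then (1) holds with $L/\mu$ in place of $\kappa^2$.*

Under the hypothesis of (ii), the constant obtained in [HZ] is $\kappa^2=(L/\mu)^6$.

*Proof.* For (i), $\varphi$ and $\nabla\varphi$ vanish at $x_{\mathrm R}$, so $D(\cdot,x_{\mathrm R})=\varphi$.

For (ii), let $v=x_{\mathrm{CP}}(\omega)$, $z=x'_{\mathrm R}(\omega)$ and $\pi=\nabla\varphi(x_{\mathrm R})-\nabla\varphi(x_{\mathrm A})$. Add the optimality conditions of $v$ and $z$, and use $\langle\nabla\varphi(x_{\mathrm A}),v-z\rangle=0$. This gives $D(v,z)+D(z,v)\le\langle\pi,v-z\rangle$, so

$$D(v,z)\le\|\pi\|_*\|v-z\|-\tfrac\mu2\|v-z\|^2\le\frac{\|\pi\|_*^2}{2\mu}.$$

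For every $y$ we have $0\le D(x_{\mathrm R}+y,x_{\mathrm A})\le D(x_{\mathrm R},x_{\mathrm A})+\langle\pi,y\rangle+\frac L2\|y\|^2$. Minimizing over $y$ gives $\|\pi\|_*^2\le2L\,D(x_{\mathrm R},x_{\mathrm A})$. ∎

### 4.2. Robust Path and Proximal Path: Worst-Case Cost

**Theorem 2.** *(i) Use the power profile of degree $\beta\ge2$ and any step sizes. For every $K\ge1$ and $0<\omega\le\omega_K$, the radius $r=r(\omega)$ satisfies*

$$\max_{k\le K}\Gamma_r(x_k)\ \ge\ c_\beta\Big(\frac\omega{\omega_K}\Big)^{1/(\beta-1)}\Gamma_r^*.\tag{5}$$

*(ii) The constant is sharp. For each $c>c_\beta$ there are elementary instances and values of $\omega$ for which $\Gamma_{r(\omega)}<c\,\Gamma^*_{r(\omega)}$ on the convex hull of the entire proximal path. The steps can be arbitrarily small, with $\omega/\omega_K\le1$ arbitrarily close to $1$ for some $K$.*

*(iii) For a power profile with $1<\beta<2$, and for every profile with $g'(0)>0$, the examples in (ii) exist for every $c>0$.*

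*Remark.* At $\omega=\omega_K$, [HZ, Theorem 4] gives ratio $1$ under its two geometric hypotheses. Theorem 2 gives ratio $c_\beta$ under neither. The two terms of $\Gamma_r=b-r\sigma$ can nearly cancel, so separate constant-factor bounds on gain and risk would not imply (5).

*Proof.* We prove (i) here and defer (ii) and (iii) to Appendix B. Let $T=t_K$, $M=\max_{k\le K}\Gamma_r(x_k)$ and $F=u-Y$.

**Step One: bounding $B(T)$ by an integral of $F$.** Put

$$t_*=\alpha^{\beta-1}T,\qquad w(t)=\beta-1-(\beta-2)(T/t)^{p-1}.$$

For $\beta=2$ this means $t_*=0$ and $w\equiv1$. On $[t_*,T]$ we have $w\ge0$ and $(tw)'=1+\alpha w$. Also $w(T)=1$ and $t_*w(t_*)=0$. Since $t\dot Z=Y$,

$$\frac d{dt}\big[t(w-1)Z\big]=w(Y+\alpha Z)-Y,$$

and integration gives

$$t_*Z(t_*)=\int_{t_*}^T\big[w(Y+\alpha Z)-Y\big]\,dt.$$

Theorem 1(D) says that $B(t_*)\le t_*Z(t_*)$ and $Y+\alpha Z\le F$. Therefore

$$B(T)=B(t_*)+\int_{t_*}^T(F+Y)\,dt\le\int_{t_*}^T(1+w)F\,dt.\tag{6}$$

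**Step Two: bounding $F$.** The curve lies on the polygon, so $u\le M+rs$. Young's inequality $rts\le s^\beta/\beta+(rt)^p/p$ then gives

$$F(t)\le M+r^pt^{p-1}/p.$$

Using $(t_*/T)^{p-1}=\alpha$, direct integration gives

$$\int_{t_*}^T(1+w)\,dt=T\Big(1+\frac{\alpha^{\beta-2}}{\beta-1}\Big)=\frac T{c_\beta},\qquad\int_{t_*}^T(1+w)t^{p-1}\,dt=T^p.$$

Hence (6) yields

$$B(T)\le\frac{TM}{c_\beta}+\frac{(rT)^p}p.\tag{7}$$

**Step Three: comparing with the robust solution.** The point $z^*=x'_{\mathrm R}(\omega)$ satisfies $\Gamma_r(z^*)=\Gamma_r^*$ and $\sigma(z^*)=(r/\omega)^{p-1}$. Let $\nu=(\omega T)^{p-1}\le1$ and $z=x_{\mathrm R}+\nu(z^*-x_{\mathrm R})\in\mathcal X$. By convexity,

$$b(z)\ge\nu b(z^*),\qquad\sigma(z)\le\nu\sigma(z^*)=(rT)^{p-1}.$$

Theorem 1(B) and (7) now give

$$T\nu\,b(z^*)\le B(T)+\frac{(rT)^p}\beta\le\frac{TM}{c_\beta}+(rT)^p=\frac{TM}{c_\beta}+T\nu\,r\sigma(z^*).$$

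Thus $M\ge c_\beta\nu\Gamma_r^*$, which is (5). ∎

### 4.3. Robust Path and Proximal Path: Frontier and Distance

The next result applies to each individual iterate and to every profile. Define

$$\Lambda_g(s)=\frac1{g(s)}\Big(\int_0^s\sqrt{g''(v)}\,dv\Big)^2 .$$

**Theorem 3.** *Use any step sizes and suppose $s_K>0$. For a power profile with $\beta\ge2$, let $\delta=e^{-2}/(\beta-1)$. For any other profile, let $\delta=e^{-\Lambda_g(s_K)}$. Then*

$$b(x_K)\ge(1-\delta)H(s_K),\tag{8}$$

$$D\big(x_K,x'_{\mathrm R}(\omega_K)\big)+D\big(x'_{\mathrm R}(\omega_K),x_K\big)\le\frac\delta{1-\delta}\cdot\frac{b(x_K)}{\omega_K}.\tag{9}$$

*The constant in (8) is sharp over elementary instances for every power profile. It is also sharp for every profile with nonincreasing $g''$, with $s_K$ tending to any prescribed positive level.*

**Example 1 (Squared Gauge).** The potential $\frac12N^2$ of [HZ] has profile $g(s)=\rho_0s+s^2/2$. Its exact worst-case fraction of the frontier is therefore

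$$1-\exp\Big(-2\,\frac{N(x_K)-\rho_0}{N(x_K)+\rho_0}\Big).$$

The centered potential $\frac12(N-\rho_0)^2$ raises this to $1-e^{-2}>0.864$ at every risk level.

*Proof.* Sharpness is deferred to Appendix C. Let $T=t_K$ and $E=T\delta/(1-\delta)$. We first show that both bounds follow from

$$S(T)\le E\,b_K.\tag{10}$$

If $z\in\mathcal X$ and $\sigma(z)\le s_K$, Theorem 1(B) gives $T(b(z)-b_K)\le S(T)$. With (10), this is (8). For $z=x'_{\mathrm R}(1/T)$, the optimality of $z$ and Theorem 1(B) give

$$Tb_K-\varphi(x_K)+D(x_K,z)\le Tb(z)-\varphi(z)\le B(T)-D(z,x_K).$$

So the left side of (9) is at most $S(T)$, and (9) follows from (10).

Now let $J(t)=(t+E)u(t)-B(t)$. Inequality (10) is equivalent to $J(T)\ge g(s_K)$. The function $J$ jumps only upward and satisfies $\dot J=(t+E)g''(s)\dot s^2$. For $0\le t_\circ<T$, Cauchy–Schwarz gives

$$J(T)-J(t_\circ)\ge\Big(\int_{s(t_\circ)}^{s_K}\sqrt{g''}\Big)^2\Big/\log\frac{T+E}{t_\circ+E}.\tag{11}$$

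Note that $T+E=E/\delta$. If $\delta=e^{-\Lambda_g(s_K)}$, take $t_\circ=0$. Then $J(0)=0$ and the right side of (11) equals $g(s_K)$. This also covers $\beta=2$, where $\Lambda_g\equiv2$.

For $\beta>2$, take $t_\circ=(\beta-2)E$. The logarithm in (11) equals $2$, so in particular $t_\circ<T$. Since $\int_0^s\sqrt{g''}=2\sqrt{g(s)/p}$,

$$J(T)-J(t_\circ)\ge\frac2p\Big(\sqrt{G(T)}-\sqrt{G(t_\circ)}\Big)^2.$$

Also $t_\circ+E=t_\circ/\alpha$, so Theorem 1(D) gives

$$J(t_\circ)\ge\frac{t_\circ}\alpha\big(2Y(t_\circ)+\alpha Z(t_\circ)\big)-t_\circ Z(t_\circ)=\frac2\alpha G(t_\circ).$$

Add the last two inequalities and use $x^2/p+y^2/\alpha\ge(x+y)^2/(p+\alpha)$. Since $p+\alpha=2$, we get $J(T)\ge G(T)$. ∎

### 4.4. Special Case: Ellipsoidal Uncertainty

The examples behind Theorems 2 and 3 use uncertainty sets close to a box. For ellipsoids and the quadratic potential, the frontier constant is better. Let

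$$\Lambda_{\mathrm E}=\min_{L>0}\Big\{L+\frac{\arccos^2(e^{-L}/2)}L\Big\}.$$

Numerically, $\Lambda_{\mathrm E}\approx2.879$ and $1-e^{-\Lambda_{\mathrm E}}\approx0.944$.

**Theorem 4.** *Let $\mathcal V$ be an ellipsoid centered at $0$, use the potential $\frac12N^2$, and suppose $x_{\mathrm R}=x_{\mathrm A}$. For all step sizes and all $K$,*

$$b(x_K)\ge(1-e^{-\Lambda_{\mathrm E}})H(s_K).$$

*The constant is sharp for linear costs in $\mathbb R^3$.*

The proof is in Appendix D. In this setting, the theorem measures exactly what can be lost when monotonicity is dropped from [HZ, Theorem 4].

### 4.5. Algorithm: Recovering Robust Path to Prescribed Accuracy

**Algorithm 1.** *Input:* $\epsilon\in(0,1)$ and a first step $\eta_0>0$.

1. Compute $x_0=x_{\mathrm R}$ and $\rho_0$.
2. Set $\beta=1+2/\epsilon$ and $\varphi=(N-\rho_0)^\beta/\beta$.
3. Run the proximal point method with $\eta_k=t_k$ for $k\ge1$.
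4. Given $\omega\le\omega_1$, return the iterate with the largest $\Gamma_{r(\omega)}$ among those with $t_k\le1/\omega$.

**Corollary 1.** *On every instance and for every $0<\omega\le\omega_1$, the returned point has robust gain at least $(1-\epsilon)\Gamma^*_{r(\omega)}$.*

*Proof.* Since $t_{k+1}=2t_k$, some $K\ge1$ has $1/2<\omega/\omega_K\le1$. The factor in (5) is then at least $c_\beta2^{-1/(\beta-1)}\ge1-2/(\beta-1)=1-\epsilon$. ∎

*Remark.* In practice one starts from a radius $r$ and takes the best of all computed iterates, which can only increase the gain. Our guarantees concern accuracy, not running time. An exact proximal step can cost as much as one robust problem, and a larger $\beta$ generally needs more steps to cover a given range of risks.

## 5. Conclusion

A proximal path approximates the robust path on every instance, provided the potential is centered and has degree at least two. The worst-case loss is then an explicit function of the degree. Three questions remain open here.

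- *Worst-case cost for ellipsoids.* The constant $c_\beta$ is sharp over all shapes $\mathcal V$. We have not determined its analogue for ellipsoids alone.
- *Distance in solution space.* We do not claim that (9) or Proposition 1(ii) is sharp.
- *Cheaper steps.* For nonlinear $f$, it would be useful to know the exact constants for explicit mirror steps.

## References

Brézis H (1973) *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.

Chen G, Teboulle M (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3(3):538–543.

González-Sanz A, Nutz M, Riveros Valdevenito A (2024) Monotonicity in quadratically regularized linear programs. arXiv:2408.07871.

Güler O (1991) On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29(2):403–419.

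[HZ] Hao H, Zhang P (2025) Robust paths: Geometry and computation. arXiv:2508.20039.

Manselli P, Pucci C (1991) Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38:211–227.

Meng L, Cory-Wright R, Wiesemann W (2026) A shrinkage path heuristic for Wasserstein distributionally robust optimization. arXiv:2608.14336.

Paik S, Zhou K, Telgarsky M, Tibshirani RJ (2025) Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[SR] A same-radius guarantee for projected gradient descent in convex optimization (2026). arXiv:2612.29890.

Suggala AS, Prasad A, Ravikumar P (2018) Connecting optimization and regularization paths. *NeurIPS*.

Sun H, Gatmiry K, Ahn K, Azizan N (2023) A unified approach to controlling implicit regularization via mirror descent. *J. Mach. Learn. Res.* 24.

Tibshirani RJ (2015) A general framework for fast stagewise algorithms. *J. Mach. Learn. Res.* 16.

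Wu J, Bartlett PL, Telgarsky M, Yu B (2025) Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*. arXiv:2502.13283.

## Appendix A. Realizing Concave Polygons

In Appendices A–C, the numbers $s_k$ and $b_k$ are prescribed in advance.

**Lemma 1.** *Let $g$ be a profile. Fix $\rho>0$ if $g'(0)>0$, and $\rho=0$ otherwise. Let $(s_k,b_k)_{k=0}^K$ be a polygon with $0=s_0<\dots<s_K$, $b_0=0$ and slopes $m_0\ge\dots\ge m_{K-1}>0$. For $h\ge b_K$, put*

$$\gamma_k=g'(s_k),\qquad\tau_k=s_k+\frac{h-b_k}{m_k},\qquad R=\frac1{\gamma_K}\sum_{k<K}(\gamma_{k+1}-\gamma_k)\tau_k .$$

*There is a sequence of elementary instances with $\rho_0=\rho$ and $\mathcal X=\mathrm{conv}\{x_0,\dots,x_K,z\}$ such that:*

- *the proximal path begins with $x_0,\dots,x_K$, for steps $\eta_k$ tending to $(\gamma_{k+1}-\gamma_k)/m_k$;*
- *$b(x_K)=b_K$ and $b(z)=h$;*
- *at any convex combination of $x_0,\dots,x_K,z$, the pair $(\sigma,b)$ tends to the same combination of $(s_0,b_0),\dots,(s_K,b_K),(R,h)$, uniformly in the weights.*

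*Proof.* Add a small positive multiple of $s_k(s_K-s_k)$ to each $b_k$. By continuity and a diagonal argument, we may thus assume that the slopes strictly decrease.

Since $\tau_k=s_{k+1}+(h-b_{k+1})/m_k$, the $\tau_k$ are positive and nondecreasing. Consider the running averages of $0,\tau_0,\tau_1,\dots$ with weights $\gamma_0,\gamma_1-\gamma_0,\gamma_2-\gamma_1,\dots$. They are nondecreasing and end at $R$. Hence

$$\sum_{j<k}(\gamma_{j+1}-\gamma_j)\tau_j\le R\gamma_k\qquad(k\le K).\tag{12}$$

**Step One: a model for the $\ell_1$ norm.** Take $\epsilon>0$ so small that $m_k/(1+\epsilon)>m_{k+1}$ for all $k\le K-2$. Let $R'=(1+2\epsilon)R$ and $\eta_k=(1+\epsilon)(\gamma_{k+1}-\gamma_k)/m_k$. In $\mathbb R^3$ define

$$\bar x_k=(\rho,s_k,0),\qquad\bar z=(\rho,0,R'),\qquad\theta_k=(\gamma_k,\gamma_k,y_k),$$

where

$$R'y_k=\epsilon R\gamma_0+(1+\epsilon)\sum_{j<k}(\gamma_{j+1}-\gamma_j)\tau_j .$$

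By (12), $0\le y_k\le\gamma_k$. So $\theta_k$ is $\gamma_k$ times a subgradient of $\|\cdot\|_1$ at $\bar x_k$.

Assign the gain $b_k$ to $\bar x_k$ and the gain $h$ to $\bar z$. We claim that each of these points $v\neq\bar x_{k+1}$ satisfies

$$\langle\theta_{k+1}-\theta_k,v-\bar x_{k+1}\rangle>\eta_k\big(b(v)-b_{k+1}\big).\tag{13}$$

For $v=\bar x_j$, this reads $\frac{m_k}{1+\epsilon}(s_j-s_{k+1})>b_j-b_{k+1}$. It holds because $m_k/(1+\epsilon)$ is smaller than every slope to the left of $s_{k+1}$ and larger than every slope to the right. For $v=\bar z$, the left side minus the right side is $\epsilon(\gamma_{k+1}-\gamma_k)s_{k+1}>0$.

If $\gamma_0>0$, each of the points $v\ne\bar x_0$ also satisfies

$$\langle\theta_0,v-\bar x_0\rangle>0.\tag{14}$$

**Step Two: smoothing the norm.** If $\gamma_k>0$, then $\bar x_k\ne0$. In that case let $x_k^q$ minimize

$$\|x\|_q+\tfrac12\|x-\bar x_k-\theta_k/\gamma_k\|_2^2 .$$

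For $q=1$ the unique minimizer is $\bar x_k$, so $x_k^q\to\bar x_k$ as $q\downarrow1$. For $q>1$ close to $1$, the gradient of $\|\cdot\|_q$ at $x_k^q$ equals $\bar x_k+\theta_k/\gamma_k-x_k^q$, which tends to $\theta_k/\gamma_k$. If $\gamma_0=0$, keep $x_0^q=0$. Keep $\bar z$ unchanged.

**Step Three: making the cost linear.** Append to each point a fourth coordinate equal to $\zeta$ times its assigned gain, where $\zeta>0$. If $\rho>0$, rescale all points by a common factor so that the first has $\ell_q$ norm $\rho$. Call the resulting points $x_0,\dots,x_K,z$. A negative multiple of the fourth coordinate is a linear cost with exactly the assigned gains.

Take $q$ close to $1$ and then $\zeta$ small. The points are then arbitrarily close to $(\bar x_k,0)$ and $(\bar z,0)$. The vectors $g'(\|x_k\|_q-\rho)\nabla\|x_k\|_q$ are arbitrarily close to $(\theta_k,0)$. So the finitely many strict inequalities (13) and (14) persist.

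By (14), or because $x_0=0$, we have $x_{\mathrm R}=x_0$. By (13) and linearity, (3) holds on the whole convex hull, so $x_0,\dots,x_K$ are the proximal iterates. Finally, $\|\cdot\|_1$ is linear on the nonnegative orthant. Letting $\epsilon\to0$ gives the stated limits. ∎

## Appendix B. Proof of Theorem 2(ii) and (iii)

We apply Lemma 1 with $h=b_K$ and consider the radius $r=1$. Then $x_K$ minimizes $f$ on $\mathcal X$, so all later iterates equal $x_K$.

Suppose $h-R>M:=\max_k(b_k-s_k)$. By the lemma, the maximum of $\Gamma_1$ on the convex hull of the path tends to $M$, while $\Gamma_1^*\to h-R$. The limiting ratio is therefore $M/(h-R)$.

The weight of $z$ in any robust solution tends to $1$, so the risk of that solution tends to $R>0$. By Section 2.3, $1=r(\omega)$ for some $\omega$ with $1/\omega\to g'(R)$. Subdividing the polygon changes neither $R$ nor $M$, and makes the steps arbitrarily small. Continue with small constant steps after $x_K$. Then $\omega/\omega_k\le1$ is arbitrarily close to $1$ for some $k$.

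It remains to choose the polygon.

*Power profiles.* Take the vertices $(0,0)$, $(a,a+M)$ and $(1,1+M)$, with $0<a<1$ and $M>0$. Then $\tau_0=1-M(1-a)/(a+M)$ and $\tau_1=1$. Hence

$$\frac{h-R}M=1+\frac{a^{\beta-1}(1-a)}{a+M}.$$

For $\beta\ge2$, let $M\to0$ and then $a\to\alpha$. The right side tends to $1+\alpha^{\beta-2}/(\beta-1)=1/c_\beta$. For $\beta<2$, take $a=M\to0$. The right side tends to infinity.

*Profiles with $g'(0)>0$.* Take the vertices $(0,0)$ and $(1,1)$. Then $M=0$, while $h-R=g'(0)/g'(1)>0$. ∎

## Appendix C. Sharpness in Theorem 3

Fix $s>0$. Suppose $y:(0,s]\to(0,\infty)$ is bounded and continuous, $v+y(v)$ is nondecreasing, and

$$\int_0^sg''(v)y(v)\,dv=g(s),\qquad\int_0^s\frac{dv}{y(v)}=\log\frac1\delta.\tag{15}$$

Suppose also that $1/y$ is bounded or monotone, so that its right Riemann sums converge to its integral.

Let $s_k=ks/K$, $h=1$ and $\tau_k=s_{k+1}+y(s_{k+1})$. Build a polygon from $b_0=0$ with slopes $m_k=(1-b_k)/(\tau_k-s_k)$. Then $m_k=(1-b_{k+1})/(\tau_k-s_{k+1})\ge m_{k+1}$, so Lemma 1 applies with these $\tau_k$. As $K\to\infty$,

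$$1-b_K=\prod_{k=1}^K\Big(1+\frac s{Ky(s_k)}\Big)^{-1}\ge\exp\Big(-\sum_{k=1}^K\frac s{Ky(s_k)}\Big)\to\delta .$$

Since $\int_0^svg''(v)\,dv=sg'(s)-g(s)$, we also have

$$R\to\frac1{g'(s)}\int_0^sg''(v)\big(v+y(v)\big)\,dv=s.$$

The segment from $x_{\mathrm R}$ to $z$ shows that $H(\sigma(x_K))\ge\min\{1,\sigma(x_K)/\sigma(z)\}$. For sufficiently accurate instances from Lemma 1, this lower bound tends to $1$. Hence $b(x_K)/H(\sigma(x_K))\le1-\delta+o(1)$.

It remains to choose $y$.

*Nonincreasing $g''$.* This case includes the powers $1<\beta\le2$. Let $\ell=\int_0^s\sqrt{g''}$ and $y=g(s)/(\ell\sqrt{g''})$. Then $y$ is nondecreasing, and the integrals in (15) equal $g(s)$ and $\Lambda_g(s)$.

*Powers $\beta>2$.* Let $s=1$, $a=(\alpha/2)^{2/\beta}$ and

$$y(v)=\begin{cases}a/\alpha-v,&v\le a,\\[2pt]\dfrac a{\beta-2}\,(a/v)^{\beta/2-1},&v\ge a.\end{cases}$$

This function is continuous and positive on $[0,1]$, with $y'\ge-1$ on both pieces. Using $a^{\beta/2}=\alpha/2$, we find

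$$\int_0^1g''y=\frac2{\alpha\beta}\Big(a^\beta+a^{\beta/2}(1-a^{\beta/2})\Big)=\frac1\beta,$$

$$\int_0^1\frac{dv}y=\log(\beta-1)+\frac{2(\beta-2)}\beta\Big(\frac2\alpha-1\Big)=\log(\beta-1)+2.$$

So (15) holds with $\delta=e^{-2}/(\beta-1)$. ∎

## Appendix D. Proof of Theorem 4

After a linear change of variables, $N$ is the Euclidean norm $|\cdot|$. Since $x_{\mathrm R}=x_{\mathrm A}$, we have $N(x)^2=\rho_0^2+|x-x_0|^2$ on $\mathcal X$.

**Step One: the bound.** Let $z$ attain $H(s_K)$, so that $|z-x_0|\le|x_K-x_0|$. Put $\Delta_k=b(z)-b_k$. We may assume $\Delta_K>0$. Then every $\Delta_k$ with $k\le K$ is positive, and $x_K\ne x_0$. Translate coordinates so that $z=0$, and discard steps with $x_{k+1}=x_k$.

Let $d=x_k-x_{k+1}$. Applying (3) to $z$ and to $x_k$ gives

$$0<\eta_k\Delta_{k+1}\le\langle d,x_{k+1}\rangle,\qquad\eta_k(\Delta_k-\Delta_{k+1})\ge|d|^2 .$$

Thus $L_k=\log(|x_k|/|x_{k+1}|)$ is positive. If $\psi_k$ is the angle between $x_k$ and $x_{k+1}$, then

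$$\frac{\Delta_k}{\Delta_{k+1}}\ge\frac{\langle d,x_k\rangle}{\langle d,x_{k+1}\rangle}=e^{L_k}\frac{e^{L_k}-\cos\psi_k}{e^{L_k}\cos\psi_k-1}=e^{L_k}\frac{1+\chi}{1-\chi},$$

where $\chi=\tan^2(\psi_k/2)/\tanh(L_k/2)\in[0,1)$. Moreover,

$$\log\frac{1+\chi}{1-\chi}\ge2\chi\ge\frac{\psi_k^2}{L_k}.$$

Let $L=\sum_kL_k$, and let $\psi\le\sum_k\psi_k$ be the angle between $x_0$ and $x_K$. Summing over $k$ and applying Cauchy–Schwarz gives

$$\log(\Delta_0/\Delta_K)\ge L+\psi^2/L .$$

The condition $|x_0|\le|x_K-x_0|$ means $\cos\psi\le e^{-L}/2$. Hence $\Delta_K\le e^{-\Lambda_{\mathrm E}}\Delta_0$, which is the claim.

**Step Two: sharpness.** Let $L$ attain $\Lambda_{\mathrm E}$, and put $\psi=\arccos(e^{-L}/2)<\pi/2$. In polar coordinates $(\varrho,\vartheta)$, define

$$\Phi=\varrho\,e^{\vartheta\psi/L}\qquad\text{on}\qquad\mathcal C=\{\varrho\le2,\ |\vartheta|\le\pi/2\}.$$

This function is continuous. It is convex because it has the form $\varrho\,k(\vartheta)$ with $k+k''>0$.

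Its gradient flow from $y_0=(1,0)$ follows the spiral $\vartheta=(\psi/L)\log\varrho$. The flow stays in the interior of $\mathcal C$ until it reaches $(\varrho,\vartheta)=(e^{-L},-\psi)$, at a finite time $T$. That point is at distance $1$ from $y_0$, and $\Phi$ has decreased there by $1-e^{-\Lambda_{\mathrm E}}$. The origin is also at distance $1$ from $y_0$, and gives decrease $1$.

By the exponential formula for subgradient flows (Brézis 1973), the result of $K$ proximal steps of size $T/K$ for $\Phi$ on $\mathcal C$ converges to the flow at time $T$ as $K\to\infty$. Fix a large $K$, and call these iterates $\bar y_k$.

To make the cost linear, take $\zeta>0$, $f(x)=x^{(3)}/\zeta$ and

$$\mathcal X=\big\{(y-y_0,\ \zeta(v-1)):\ y\in\mathcal C,\ \Phi(y)\le v\le\max\nolimits_{\mathcal C}\Phi\big\}.$$

This set contains $0$, so $x_{\mathrm R}=x_{\mathrm A}=0$. In the variables $(y,v)$, a proximal step minimizes

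$$\frac TKv+\frac12|y-y_k|^2+\frac{\zeta^2}2(v-v_k)^2$$

over a compact set that does not depend on $\zeta$. At $\zeta=0$ the minimizer is unique. By induction on $k$, $(y_k,v_k)\to(\bar y_k,\Phi(\bar y_k))$ as $\zeta\to0$.

The feasible point with $(y,v)=(0,0)$ has gain $1$ and risk tending to $1$. Letting $\zeta\to0$ and then $K\to\infty$ gives $s_K\to1$ and $b(x_K)/H(s_K)\to1-e^{-\Lambda_{\mathrm E}}$. ∎
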